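# Nearest versus Best Kronecker Preconditioning: Semidefinite Completeness and Certificate Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker product nearest to a positive-definite matrix $H$ in the affine-invariant metric may fail to minimize the preconditioned condition number. Li characterized when it succeeds, and proved that it always succeeds in format $2\times2$ and for two relative spectral levels. We determine how hard the question becomes beyond these cases. For every fixed $m\ge2$, deciding it in format $m\times n$ is polynomial-time equivalent to general exact semidefinite feasibility, where $\log H$ is given as a rational matrix and the nearest point is the identity. In format $4\times n$, and for diagonal preconditioners, the equivalence holds for rational $H$ with the three eigenvalues $8$, $1/2$ and $1/32$. In each setting, the nearest point can be suboptimal by a doubly exponentially small amount, and every optimal pair of extreme states can require algebraic numbers of exponential degree. For the rational three-level matrices, every better rational preconditioner can require exponentially many bits. The main construction realizes any homogeneous system of matrix additions on the extreme eigenspaces of a matrix with four vanishing diagonal blocks.

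**Key words.** Kronecker product, structured preconditioning, affine-invariant metric, condition number, semidefinite feasibility

**MSC codes.** 15A12, 65F08, 65F35, 68Q17, 90C22

## 1. Introduction

A family of positive-definite matrices offers two natural preconditioners for a matrix $H$. A *nearest* member minimizes
$$d_{\rm AI}(G,H)=\|\log(G^{-1/2}HG^{-1/2})\|_F,$$
and a *best* member minimizes $\kappa(G^{-1}H)$.

Li [9] compared the two for Kronecker products. The nearest point is best exactly when the two extreme eigenspaces of the relative matrix support density matrices with equal marginals. This always happens in format $2\times2$, and whenever the relative matrix has two distinct eigenvalues. It can fail in format $2\times3$.

With multiple extreme eigenvalues, Li's criterion is a semidefinite feasibility problem of a special kind. The two eigenspaces are orthogonal, and the logarithm of the relative matrix has zero partial traces. In format $2\times n$, moreover, the large marginal is a sum of only two compressions of the state. One might expect these restrictions to permit a simpler test.

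We show that they do not. The test contains all of semidefinite feasibility already in format $2\times n$. In format $4\times n$, three spectral levels suffice.

**Contributions.**

1. For every fixed $m\ge2$, the nearest-versus-best problem in format $m\times n$, with rational $\log H$, is complete for exact semidefinite feasibility (Theorem 5.3). For $m=1$ the problem is trivial.
2. In format $4\times n$ and for the diagonal family, it remains complete for rational $H$ with three fixed eigenvalues (Theorem 5.4). With two eigenvalues it is trivial.
3. In these settings we construct doubly exponentially small optimality gaps and certificates of exponential degree. In the three-level settings, improving on the nearest point can require exponentially many bits (Theorem 6.1). These bounds are unconditional.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the four-block construction. Section 5 transfers it to Kronecker and diagonal families. Sections 6 and 7 treat certificate size and scope. All proofs are in Appendix A.

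## 2. Related Work

**Best conditioned matrices.** Optimality conditions in terms of extreme eigenspaces go back to Forsythe and Straus [5]; see also Shapiro [14]. The Kronecker criterion, its mismatch residual, and the comparison with the affine-invariant projection are due to Li [9], which is the closest earlier work. Diagonal preconditioners can be optimized by semidefinite methods [6, 12], and more general families by geodesic convexity [4]. These works reduce preconditioning to convex optimization. Our reductions run in the opposite direction, and we know of no earlier completeness theorem for the problems considered here.

**Exact semidefinite feasibility.** Ramana [13] reduced the complement of semidefinite feasibility to the problem itself. Tarasov and Vyalyi [15] reduced the comparison of two numbers given by arithmetic circuits to it. We know of no polynomial-time algorithm for either problem. Repeated squaring as a source of long solutions is Khachiyan's idea [10, 11].

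**Borrowed devices.** Encoding linear relations by elementary additions is standard; compare the hardness results for structured linear systems in [8]. Our passage from blocks to Kronecker products uses the controlled Pauli matrices of dense coding [2]. The three-level construction uses projections with a scalar sum, a theme studied in [7].

## 3. The Nearest-versus-Best Problem

### 3.1. Families and balanced pairs

We consider families $\mathfrak F=\exp\mathcal T$, where $\mathcal T$ is a space of real symmetric matrices containing $I$. Write $\Pi_{\mathcal T}$ for the Frobenius projection onto $\mathcal T$, and put
$$K^\star(H)=\inf_{G\in\mathfrak F}\kappa(G^{-1}H).$$
The diagonal family is one example. The Kronecker family
$$\mathcal K_{m,n}=\{B\otimes A: A\in\mathbb S^m_{++},\ B\in\mathbb S^n_{++}\}$$
is another, with $\mathcal T=\{I_n\otimes X+Y\otimes I_m\}$ for symmetric $X,Y$. Let $\operatorname{Tr}_A$ and $\operatorname{Tr}_B$ trace out the factors of dimension $m$ and $n$, respectively. Then $\Pi_{\mathcal T}Y$ is the unique element of $\mathcal T$ with the same partial traces as $Y$.

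Let $E_+$ and $E_-$ be the eigenspaces of the largest and smallest eigenvalues of a symmetric matrix $L$. An *extreme pair* consists of matrices $Q_\pm\succeq0$ of trace one with ranges in $E_\pm$. It is *balanced* if $\Pi_{\mathcal T}(Q_+-Q_-)=0$. Define
$$\mu(L)=\min\|\Pi_{\mathcal T}(Q_+-Q_-)\|_1,$$
where the minimum runs over extreme pairs and $\|\cdot\|_1$ is the trace norm. Li's mismatch $\mu_{\rm marg}$ is the same minimum in the Frobenius norm. Thus $\mu_{\rm marg}\le\mu$, and the two vanish together.

**Proposition 3.1 (Marginal criterion).** *Let $H=e^L$.*

1. *If $\Pi_{\mathcal T}L=0$, then $I$ is the unique nearest point of $\mathfrak F$ to $H$.*
2. *The identity is a best preconditioner if and only if $\mu(L)=0$.*
3. *One has $0\le\log\kappa(H)-\log K^\star(H)\le\mu(L)\log\kappa(H)$.*
4. *If $\Pi_{\mathcal T}L=0$ and $L$ has at most two distinct eigenvalues, then $\mu(L)=0$.*

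Parts 1, 2 and 4 are those of [9, Theorems 5.9 and 5.10]. We include short proofs for completeness.

### 3.2. Decision problems

Rational data are encoded in binary, and reductions are polynomial-time many-one reductions.

**Definition 3.2.** The problem SDF asks, for rational symmetric $A_0,\dots,A_s$, whether
$$A_0+\sum_jx_jA_j\succeq0\tag{3.1}$$
has a real solution. The problem $\mathrm{NB}(\mathfrak F)$ asks, for a rational symmetric $L$ with $\Pi_{\mathcal T}L=0$, whether the nearest point to $e^L$ is a best preconditioner for $e^L$. A problem is *SDF-complete* if it and SDF reduce to each other.

By Proposition 3.1, replacing $e^L$ by $2^L$ does not change the answer.

It is convenient to pass through complex matrices. A *block instance* is a nonzero Hermitian matrix $L$ over $\mathbb Q(i)$, together with a partition of the coordinates, such that $\Delta L=0$. Here $\Delta$ deletes the off-diagonal blocks. Balanced pairs and $\mu$ are defined as above, with $\Delta$ in place of $\Pi_{\mathcal T}$.

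A *rational linear map* has rational coefficients in the real and imaginary parts of the matrix entries.

## 4. Four-Block Realization

### 4.1. Addition systems

**Definition 4.1.** An *addition system* has real unknowns $X_v\in\mathbb S_+^{p_v}$, $1\le v\le V$, each with a sign $\varepsilon_v=\pm1$. Its equations have the form
$$R_1X_aR_1^\top+R_2X_bR_2^\top=R_3X_cR_3^\top.\tag{4.1}$$
The indices $a,b,c$ are distinct and have signs $+,-,+$. The matrices $R_j$ are rational, with $R_j^\top R_j=I$. One of the two terms on the left may be absent.

**Lemma 4.2 (Additive normal form).** *From (3.1) one can compute in polynomial time an addition system that has a nonzero solution exactly when (3.1) is feasible. Each nonzero solution yields a solution of (3.1) whose coordinates are ratios of rational linear functions of the $X_v$.*

### 4.2. A pencil with a signature identity

Fix an addition system. Give the unknown $X_v$ a *terminal port* numbered $0$, and ports $1,\dots,n_v$, one for each equation in which it occurs. Each port is a copy of $\mathbb R^{p_v}$.

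We define matrices $\Phi,\Psi$ on the direct sum of all ports. They are block diagonal, with one rectangular block for each equation and one block for each terminal port. On the ports of equation (4.1), set
$$\Phi_e=\begin{pmatrix}2R_1&R_2&0\\0&0&2R_3\end{pmatrix},\qquad
\Psi_e=\begin{pmatrix}0&0&R_3\\R_1&2R_2&0\end{pmatrix},$$
omitting the block column of an absent term. On the terminal port of $v$, set $(\Phi_v,\Psi_v)=(\alpha_vI,\beta_vI)$. Here $(\alpha_v,\beta_v)=(2,1)$ if $\varepsilon_v=1$, and $(\alpha_v,\beta_v)=(1,2)$ otherwise.

Let $J$ equal $\varepsilon_vI$ on all ports of $v$. Block multiplication gives
$$\Phi^\top\Phi-\Psi^\top\Psi=3J.\tag{4.2}$$
The signs in Definition 4.1 were chosen for this identity.

Let $\Lambda_v$ be the adjacency matrix of the path $0,1,\dots,n_v$, and put
$$T=\bigoplus_v\Big[\Big(1+\frac{\varepsilon_vv}{4V}\Big)I+\frac{\Lambda_v}{16V}\Big]\otimes I_{p_v}.$$
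Since $\|\Lambda_v\|<2$, the summands have pairwise disjoint spectra in $(1/2,3/2)$. Moreover, $T$ commutes with $J$, and $J(T^2-I)\succ0$. Consequently
$$N:=3J(T^2-I)^{-1}\succeq I.\tag{4.3}$$

**Lemma 4.3 (Pencil equations).** *A real symmetric matrix $Z$ satisfies*
$$ZT=TZ,\qquad \Phi Z\Psi^\top=\Psi Z\Phi^\top$$
*if and only if $Z=\bigoplus_vI_{n_v+1}\otimes X_v$ for symmetric matrices $X_v$ satisfying all equations (4.1).*

### 4.3. Realization on extreme eigenspaces

The two conditions in Lemma 4.3 become marginal equations. Identity (4.2) provides a sum of squares, which places the relevant subspaces at the two ends of the spectrum.

**Theorem 4.4 (Four-block realization).** *From an addition system one can compute in polynomial time a block instance $L_0$ with four blocks and extreme eigenvalues $\pm1$, having the following properties.*

1. *A rational linear map sends each balanced pair of $L_0$ to a nonzero solution of the system.*
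2. *Let $X_v\succeq0$ be arbitrary and not all zero, and let $\rho_e$ be the difference of the two sides of equation $e$. Then*
$$\mu(L_0)\le\frac{16\sum_e\|\rho_e\|_1}{\sum_v\operatorname{tr}X_v}.$$

*In particular, $\mu(L_0)=0$ exactly when the system has a nonzero solution.*

## 5. Kronecker and Diagonal Families

### 5.1. Changes of format

Call an instance $\widetilde L$ a *lift* of $L$ if $\mu(\widetilde L)\le\mu(L)$ and a rational linear map sends balanced pairs of $\widetilde L$ to balanced pairs of $L$. Then $\mu(\widetilde L)=0$ if and only if $\mu(L)=0$. A composition of lifts is a lift.

**Lemma 5.1 (Format lifts).** *Let $L$ be a block instance with $b$ blocks. The following lifts can be computed in polynomial time, and they preserve the set of nonzero eigenvalues.*

- **(a)** *A real instance with $b$ blocks. If all blocks of $L$ are singletons, one may instead take all blocks of the lift to be singletons.*
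- **(b)** *An instance whose blocks are singletons.*
- **(c)** *An instance of $\mathrm{NB}(\mathcal K_{m,n})$ for fixed $m\ge q$, provided that $L$ is real, $q\in\{2,4\}$, and $b\le q^2$.*

*Part (a), and part (c) with $m=q$, preserve the whole set of eigenvalues.*

**Lemma 5.2 (Three-level lift).** *Let $L$ be a block instance with $b$ blocks and extreme eigenvalues $\pm1$. One can compute in polynomial time a lift with $4b$ blocks and spectrum $\{3,-1,-5\}$. If all blocks of $L$ are singletons, one may instead take all blocks of the lift to be singletons.*

### 5.2. Completeness

**Theorem 5.3 (Every nontrivial factor size).** *For each fixed $m\ge2$, the problem $\mathrm{NB}(\mathcal K_{m,n})$, with $n$ part of the input, is SDF-complete.*

**Theorem 5.4 (Three spectral levels).** *For $\mathcal K_{4,n}$ and for the diagonal family, NB remains SDF-complete when $L$ has spectrum $\{3,-1,-5\}$. For these instances $H=2^L$ is rational, has spectrum $\{8,1/2,1/32\}$, and has nearest point $I$.*

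Since $\mathcal K_{1,n}$ is the full cone, the factor size in Theorem 5.3 is optimal. By Proposition 3.1(4), so is the number of levels in Theorem 5.4.

**Corollary 5.5 (Recognizing best conditioned matrices).** *For the diagonal family, and for $\mathcal K_{m,n}$ with fixed $m\ge2$, deciding whether a rational $H\succ0$ satisfies $K^\star(H)=\kappa(H)$ is SDF-complete.*

By [15], all these problems are at least as hard as comparing arithmetic circuits.

## 6. Certificate Size

The next theorem applies to two settings:

- **(I)** $\mathcal K_{m,n}$ with fixed $m\ge2$, rational $L$, and $H=e^L$;
- **(II)** $\mathcal K_{4,n}$ or the diagonal family, with $H=2^L$ as in Theorem 5.4.

**Theorem 6.1 (Small gaps and long certificates).** *In either setting, and for every $k\ge4$, there are instances of encoding length $k^{O(1)}$ with nearest point $I$, of each of the following kinds.*

1. *The identity is not best, but*
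$$0<\mu_{\rm marg}\le2^{-2^k},\qquad 0<\log\frac{\kappa(H)}{K^\star(H)}\le2^{-2^k}.$$
*In setting (II), every rational $G\in\mathfrak F$ with $\kappa(G^{-1}H)<\kappa(H)$ has encoding length $2^{\Omega(k)}$.*
2. *The identity is best, but the entries of every balanced pair generate a field containing $2^{1/2^k}$. This field has degree at least $2^k$ over $\mathbb Q$.*

For rational $H$, the doubly exponential scale cannot be improved.

**Proposition 6.2 (Gap bound).** *Let $H\succ0$ and $K$ be rational, of total encoding length $s$. If $K^\star(H)<K$ for the diagonal or Kronecker family, then $K-K^\star(H)\ge2^{-2^{s^{O(1)}}}$.*

## 7. Discussion

An exact polynomial-time replacement for the marginal criterion, even in format $2\times n$, would solve general semidefinite feasibility. Theorem 6.1 also limits numerical substitutes. A test that declares optimality when $\mu_{\rm marg}$ is below a tolerance with polynomially many bits gives wrong answers on some instances. At the threshold $K=\kappa(H)$, the Slater margin used by the exact penalty in [9, Theorem 3.4] can be positive and doubly exponentially small.

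These results concern exact optimality. They do not assert NP-hardness, and they do not obstruct approximation to a prescribed accuracy.

The two optimal parameters are attained by different constructions. Theorem 5.3 allows many spectral levels and takes $\log H$ as its rational input. Theorem 5.4 uses three levels and a factor of size four. We do not know whether three levels suffice for factor sizes two and three.

## Appendix A. Proofs for the Realization and Its Consequences

We use the following consequence of [1].

**Radius bound.** *There is an absolute constant $c$ with the following property. If a system of rational polynomial equations and weak inequalities, of degree at most four and encoding length $s\ge2$, has a real solution, then it has one whose coordinates are at most $2^{2^{s^c}}$ in absolute value.*

The bound also covers semidefinite constraints, since $Y\succeq0$ can be written as $Y=WW^\top$ with new variables $W$.

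### Proof of Proposition 3.1

For part 1, the exponential-metric-increasing inequality [3, Chapter 6] gives, for $X\in\mathcal T$,
$$d_{\rm AI}(e^L,e^X)^2\ge\|L-X\|_F^2=\|L\|_F^2+\|X\|_F^2.$$
Equality holds at $X=0$, so $I$ is the unique nearest point.

For part 3, write $\operatorname{osc}=\lambda_{\max}-\lambda_{\min}$ and $w=\operatorname{osc}L=\log\kappa(H)$. Let $G=e^X\in\mathfrak F$ satisfy $K:=\kappa(G^{-1}H)\le\kappa(H)$. Rescale it so that $G\preceq H\preceq KG$. Operator monotonicity of the logarithm gives $0\preceq L-X\preceq(\log K)I$, and hence $\operatorname{osc}X\le2w$. For an extreme pair put $D=Q_+-Q_-$. Since $\Pi_{\mathcal T}D$ has trace zero,
$$w=\langle D,L-X\rangle+\langle\Pi_{\mathcal T}D,X\rangle\le\log K+w\|\Pi_{\mathcal T}D\|_1.$$
This proves part 3 and the sufficiency in part 2.

Suppose that $\mu(L)>0$. Separating zero from the compact convex set of matrices $\Pi_{\mathcal T}D$ gives $X\in\mathcal T$ with $\langle X,Q_+\rangle>\langle X,Q_-\rangle$ for all extreme pairs. After subtracting a multiple of $I$, the form $X$ is positive definite on $E_+$ and negative definite on $E_-$. For small $t>0$, Schur complements give
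$$\lambda_{\min}(H)e^{tX}\prec H\prec\lambda_{\max}(H)e^{tX}.$$
Thus $e^{tX}$ is strictly better than $I$.

For part 4, note that $\operatorname{tr}L=0$. If $L\ne0$, it is therefore a positive multiple of the difference of its two spectral projectors, each normalized to trace one. These form a balanced pair. The case $L=0$ is immediate. ∎

### Proof of Lemma 4.2

By the radius bound, we can choose a polynomially bounded integer $\nu$ such that (3.1), if feasible, has a solution with $\sum_j|x_j|\le2^{2^\nu}$. Introduce nonnegative variables $z=(h,t_1,\dots,t_\nu,x^+,x^-)$, put $t_0=h/2$, and impose
$$\begin{pmatrix}t_j&t_{j-1}\\t_{j-1}&h\end{pmatrix}\succeq0,\qquad t_j\le h\qquad(1\le j\le\nu),\tag{A.1}$$
together with
$$\sum_j(x_j^++x_j^-)\le h,\qquad t_\nu A_0+\sum_j(x_j^+-x_j^-)A_j\succeq0.$$
A nonzero solution has $h>0$ and $t_\nu\ge2^{-2^\nu}h$, so $(x^+-x^-)/t_\nu$ solves (3.1). Conversely, a solution $x$ with the stated bound gives a nonzero solution with $h=1$, $t_j=2^{-2^j}$ and $x^\pm=t_\nu\max(\pm x,0)$.

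Collect these homogeneous constraints into one inequality $\sum_kz_kA_k'\succeq0$. The matrices $uu^\top$, where $u$ ranges over the rational unit vectors $e_i$ and $(3e_i+4e_j)/5$ with $i<j$, form a basis of the symmetric matrices. After multiplying all $A_k'$ by a common positive integer, write
$$A_k'=\sum_u(a_{ku}^+-a_{ku}^-)uu^\top$$
with positive integers $a_{ku}^\pm$. The inequality then says that, for some $Y\succeq0$,
$$Y+\sum_{k,u}a_{ku}^-z_kuu^\top=\sum_{k,u}a_{ku}^+z_kuu^\top.\tag{A.2}$$

Take $Y$ and the scalars $z_k$ as unknowns of sign $+$. Add unknowns $W_{ku}$ of sign $+$, with equations $uz_ku^\top=W_{ku}$.

Any sum $X+X'$ of two unknowns of sign $+$, including $X+X$, can be formed with two equations of type (4.1). They are $X''=X'$ and $X+X''=X'''$, where $X''$ and $X'''$ are new unknowns of signs $-$ and $+$. Repeated doubling and addition therefore express the two sides of (A.2) as two new unknowns, using polynomially many equations. One final equation sets them equal.

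Every $z\ge0$ with $\sum_kz_kA_k'\succeq0$ extends to a solution of this system. In every solution, all unknowns are linear functions of $z$. Nonzero solutions thus correspond exactly to $z\ne0$. ∎

### Proof of Lemma 4.3

Suppose that $Z$ satisfies both conditions. The summands of $T$ have disjoint spectra, so $Z$ is block diagonal with respect to the unknowns $v$.

Let $\pi\ge1$ be a port of $v$, belonging to equation $e$. Let $\Phi_\pi,\Psi_\pi$ be the corresponding block columns of $\Phi_e,\Psi_e$. Since $v$ occurs only once in $e$, the block of $\Phi Z\Psi^\top-\Psi Z\Phi^\top$ joining the terminal of $v$ to $e$ equals
$$Z_{0\pi}(\alpha_v\Psi_\pi-\beta_v\Phi_\pi)^\top.$$
The matrices $\Phi_\pi$ and $\Psi_\pi$ are injective and occupy different block rows. Thus $\alpha_v\Psi_\pi-\beta_v\Phi_\pi$ is injective, and $Z_{0\pi}=0$.

It follows that, on the ports of $v$, we have $Z(e_0\otimes x)=e_0\otimes X_vx$ for a symmetric matrix $X_v$. On these ports $Z$ commutes with $\Lambda_v\otimes I$, and $e_0$ is a cyclic vector of $\Lambda_v$. Hence $Z=\bigoplus_vI\otimes X_v$.

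Every matrix of this form commutes with $T$ and makes $\Phi Z\Psi^\top$ block diagonal. The terminal blocks of $\Phi Z\Psi^\top$ are $2X_v$, and the block of equation (4.1) is
$$2\begin{pmatrix}0&R_1X_aR_1^\top+R_2X_bR_2^\top\\R_3X_cR_3^\top&0\end{pmatrix}.\tag{A.3}$$
This block is symmetric exactly when (4.1) holds. Both implications follow. ∎

### Proof of Theorem 4.4

*Step 1: a sum of squares.* With $N$ from (4.3), define
$$S_0=\begin{pmatrix}NT^{-1}&T^{-1}\Psi^\top\\\Phi T^{-1}&0\end{pmatrix},\qquad
M_1=N+T^{-1}\Psi^\top\Psi T^{-1},\qquad M=M_1\oplus I.$$
The diagonal blocks of $S_0$ are symmetric, and $M_1\succeq I$. By (4.2) and (4.3),
$$N+T^{-1}(\Psi^\top\Psi-\Phi^\top\Phi)T^{-1}=N-3JT^{-2}=NT^{-2}.$$
Completing squares, we obtain for $x=(x_1,x_2)$ and $y=(y_1,y_2)$
$$\begin{aligned}
x^\top Mx+y^\top My-2x^\top S_0y={}&\|N^{1/2}(x_1-T^{-1}y_1)\|^2\\
&+\|x_2-\Phi T^{-1}y_1\|^2+\|y_2-\Psi T^{-1}x_1\|^2.
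\end{aligned}\tag{A.4}$$
This form is nonnegative. It vanishes exactly at the points $x=(\xi,\Phi\xi)$, $y=(T\xi,\Psi T^{-1}\xi)$.

*Step 2: rational whitening.* Compute a rational rectangular matrix $C$ with $C^\top C=M_1$. To do so, take a rational $LDL^\top$ factorization and write each pivot $p/q$ as $pq/q^2$. The binary expansion of $pq$ expresses it as a sum of $O(1+\log pq)$ integer squares. This takes polynomial time.

Put $\widehat C=C\oplus I$ and
$$S=\widehat CM^{-1}S_0M^{-1}\widehat C^\top,\qquad
F=\begin{pmatrix}F_1\\F_2\end{pmatrix}=\begin{pmatrix}C\\\Phi\end{pmatrix},\qquad
W=\begin{pmatrix}W_1\\W_2\end{pmatrix}=\begin{pmatrix}CT\\\Psi T^{-1}\end{pmatrix}.$$
The matrix $S$ is rational, and its two diagonal blocks are symmetric. Since $\widehat CM^{-1/2}$ is an isometry, (A.4) shows that
$$\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$$
has extreme eigenvalues $\pm1$, with eigenspaces $\{(F\xi,\pm W\xi)\}$.

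Conjugating by the unitary matrix $2^{-1/2}\begin{pmatrix}I&iI\\I&-iI\end{pmatrix}$ gives
$$L_0=\frac i2\begin{pmatrix}S^\top-S&S^\top+S\\-S^\top-S&S-S^\top\end{pmatrix}.$$
Split each half into the two blocks of $S$. All four diagonal blocks of $L_0$ vanish. Its extreme eigenspaces are the ranges of the injective matrices
$$V_\pm=\begin{pmatrix}F\pm iW\\F\mp iW\end{pmatrix}.$$

*Step 3: balanced pairs give solutions.* Write a balanced pair as $Q_\pm=V_\pm Z_\pm V_\pm^*$. The matrices $Z_\pm\succeq0$ are nonzero and depend rationally and linearly on $Q_\pm$. For $a=1,2$, put $D_a=F_a+iW_a$. The four balance equations are
$$D_aZ_+D_a^*=\overline D_aZ_-\overline D_a^{\,*},\qquad
D_aZ_-D_a^*=\overline D_aZ_+\overline D_a^{\,*}.$$
For every Hermitian $Y$,
$$D_aYD_a^*-\overline D_aY\overline D_a^{\,*}=2i(W_aYF_a^\top-F_aYW_a^\top).\tag{A.5}$$
Add the two balance equations for each $a$, apply (A.5), divide by $2i$, and take real parts. The nonzero matrix $Y=\operatorname{Re}(Z_++Z_-)\succeq0$ then satisfies $W_aYF_a^\top=F_aYW_a^\top$.

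For $a=1$, injectivity of $C$ gives $TY=YT$. Thus $Z=T^{-1}Y$ is symmetric, positive semidefinite, nonzero, and commutes with $T$. For $a=2$, the equation reads $\Psi Z\Phi^\top=\Phi Z\Psi^\top$. Lemma 4.3 proves part 1.

*Step 4: the residual bound.* Given $X_v\succeq0$, put $Z=\bigoplus_vI\otimes X_v$ and $Y=TZ\succeq0$. The matrices $V_\pm YV_\pm^*$ have the same trace $\tau$, because
$$V_\pm^*V_\pm=2(F^\top F+W^\top W)\succeq2M_1\succeq2I.$$
As $T\succeq I/2$, this also gives $\tau\ge\operatorname{tr}Z\ge\sum_v\operatorname{tr}X_v$.

By (A.5), the two matrices agree on both blocks with $a=1$. On the blocks with $a=2$ they differ by $\pm2i(\Psi Z\Phi^\top-\Phi Z\Psi^\top)$. By (A.3), each of these two differences has trace norm $8\sum_e\|\rho_e\|_1$. Dividing by $\tau$ proves part 2. ∎

### Proof of Lemma 5.1

A block instance is nonzero and traceless, so its extreme eigenvalues have opposite signs. Adjoining zero eigenvalues therefore does not affect the extreme eigenspaces.

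**(a)** Put
$$\mathcal R(X+iY)=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix},\qquad\widetilde L=\mathcal R(L).$$
Group the real and imaginary coordinates of each old block, or take singletons if the old blocks are singletons. In either case $\widetilde\Delta\mathcal R(Q)=\mathcal R(\Delta Q)$ for Hermitian $Q$. Hence $\widetilde\Delta\widetilde L=0$, and the map $Q\mapsto\mathcal R(Q)/2$ sends extreme pairs to extreme pairs with the same mismatch norm.

Conversely, the map $\widetilde Q\mapsto(I\ \ iI)\widetilde Q(I\ \ iI)^*$ sends real extreme pairs to extreme pairs. The diagonal blocks of the image depend only on $\widetilde\Delta\widetilde Q$, so balance is preserved.

**(b)** Pad the blocks with zero coordinates to a common size $p$. Let $C$ have the rows $e_j^*$ and $(e_j+\zeta e_k)^*$, for $j<k$ and $\zeta\in\{\pm1,\pm i\}$. Then $C^*C=(4p-3)I$. By polarization, the diagonal of $CYC^*$ determines a Hermitian matrix $Y$.

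With $\widehat C=I_b\otimes C$, consider the isometric embedding
$$Y\mapsto\widehat CY\widehat C^*/(4p-3),$$
and let $\widetilde L$ be the image of $L$. The embedding is a bijection between extreme pairs, with a rational linear inverse. The diagonal of the image of $Y$ depends only on $\Delta Y$, and it vanishes exactly when $\Delta Y=0$. Its trace norm is at most $\|\Delta Y\|_1$. This proves (b).

**(c)** The four matrices
$$I_2,\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
are orthogonal matrices and are pairwise Frobenius-orthogonal. The same holds for their sixteen twofold tensor products. Appending zero rows gives rational $m\times q$ matrices $\sigma_1,\dots,\sigma_b$ with
$$\sigma_a^\top\sigma_a=I_q,\qquad\operatorname{tr}(\sigma_a\sigma_c^\top)=0\quad(a\ne c).$$

Let $\Pi_a$ be the coordinate projection onto block $a$, and define the isometry $U=\sum_a\Pi_a\otimes\sigma_a$. For symmetric $Y$ put $\widetilde Y=U(Y\otimes I_q)U^\top$. If $\operatorname{tr}Y=0$, then
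$$\operatorname{Tr}_A\widetilde Y=q\Delta Y,\qquad\operatorname{Tr}_B\widetilde Y=0,\qquad
\Pi_{\mathcal T}\widetilde Y=\frac qm\,\Delta Y\otimes I_m.$$
Thus $\Pi_{\mathcal T}\widetilde L=0$. The extreme eigenspaces of $\widetilde L$ are $U(E_\pm\otimes\mathbb R^q)$, and the map $Q\mapsto\widetilde Q/q$ preserves the mismatch norm of extreme pairs.

Conversely, let $Q'_\pm$ be a balanced pair for $\widetilde L$. Obtain $Q_\pm$ from $U^\top Q'_\pm U$ by tracing out $\mathbb R^q$. This is an extreme pair for $L$. Since $Q'_\pm$ has its range in that of $U$,
$$\Pi_aQ_\pm\Pi_a=\Pi_a(\operatorname{Tr}_AQ'_\pm)\Pi_a.$$
Hence $Q_\pm$ is balanced. ∎

### Proof of Lemma 5.2

Let $\Pi_\pm$ project onto $E_\pm=\ker(L\mp I)$, and let $\Pi_0=I-\Pi_+-\Pi_-$ project onto the remaining space $E_0$. These matrices are computable over $\mathbb Q(i)$ in polynomial time.

On $\mathbb C^2$, put $P_0=e_1e_1^\top$ and
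$$P_1=\frac16\begin{pmatrix}5&2-i\\2+i&1\end{pmatrix},\quad
P_2=\frac16\begin{pmatrix}4&-2-2i\\-2+2i&2\end{pmatrix},\quad
P_3=\frac12\begin{pmatrix}1&i\\-i&1\end{pmatrix}.$$
These are rank-one orthogonal projections, and $P_1+P_2+P_3=I+P_0$. Define four further orthogonal projections:
$$\begin{aligned}
\Gamma_0&=\Pi_+\otimes P_0,&\Gamma_1&=\Pi_+\otimes(I-P_0)+\Pi_-\otimes P_1,\\
\Gamma_2&=\Pi_0\otimes(I-P_3)+\Pi_-\otimes P_2,\quad&\Gamma_3&=(\Pi_0+\Pi_-)\otimes P_3.
\end{aligned}$$
Their sum is $I+\Pi_-\otimes P_0$.

Let $\chi_0,\dots,\chi_3$ be an orthonormal basis of $\mathbb R^4$ with all entries $\pm1/2$. Set
$$\widetilde\Pi_+=\sum_{j=0}^3\Gamma_j\otimes\chi_j\chi_j^\top,\qquad
\widetilde\Pi_-=\Pi_-\otimes P_0\otimes\chi_0\chi_0^\top,\qquad
\widetilde L=4(\widetilde\Pi_+-\widetilde\Pi_-)-I.$$
The projections $\widetilde\Pi_\pm$ are nonzero and mutually orthogonal, and both annihilate $E_-\otimes e_2\otimes\chi_0$. Hence $\widetilde L$ has spectrum $\{3,-1,-5\}$.

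Each diagonal block of $\widetilde L$ with respect to the last tensor index equals
$$\sum_j\Gamma_j-\Pi_-\otimes P_0-I=0.$$
Partition the new coordinates by the old block and the last index, or into singletons if the old blocks are singletons. Then $\widetilde L$ is a block instance.

The map
$$Q\mapsto Q\otimes P_0\otimes\chi_0\chi_0^\top\tag{A.6}$$
sends extreme pairs of $L$ to extreme pairs of $\widetilde L$. The block-diagonal part of the image is $\Delta Q\otimes P_0\otimes I_4/4$, so the mismatch norm is unchanged.

It remains to show that every balanced pair $\widetilde Q_\pm$ has the form (A.6). This is clear for $\widetilde Q_-$. In particular, $\widetilde Q_-$ has zero diagonal entries at all coordinates whose middle index is $2$. By balance, so does $\widetilde Q_+$. Positivity then confines the range of $\widetilde Q_+$ to vectors with middle factor $e_1$.

The range of $\widetilde\Pi_+$ is a direct sum of spaces $E_s\otimes\ell\otimes\chi_j$, where $s\in\{+,0,-\}$ and $\ell\subset\mathbb C^2$ is a line. Each pair $(s,j)$ occurs at most once, and $\ell=\mathbb Ce_1$ occurs only for $(s,j)=(+,0)$. Therefore $\widetilde Q_+$ is supported on $E_+\otimes e_1\otimes\chi_0$. Inverting (A.6) gives a balanced pair for $L$. ∎

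### Proof of Theorems 5.3 and 5.4

The condition $\mu(L)=0$ is the feasibility of
$$\lambda_-I\preceq L\preceq\lambda_+I,\quad Q_\pm\succeq0,\quad\operatorname{tr}Q_\pm=1,\quad
\langle L,Q_\pm\rangle=\lambda_\pm,\quad\Pi_{\mathcal T}(Q_+-Q_-)=0\tag{A.7}$$
in the variables $\lambda_\pm$ and $Q_\pm$. This is a rational semidefinite system, so NB reduces to SDF.

Conversely, Lemma 4.2 and Theorem 4.4 turn (3.1) into a four-block instance $L_0$ such that $\mu(L_0)=0$ exactly when (3.1) is feasible. Apply the following lifts, in order.

| Target | Lifts |
|---|---|
| $\mathcal K_{m,n}$, $m\ge2$ | Lemma 5.1(a); Lemma 5.1(c) with $q=2$ |
| $\mathcal K_{4,n}$, three levels | Lemma 5.2, giving 16 blocks; Lemma 5.1(a); Lemma 5.1(c) with $q=4$ |
| Diagonal, three levels | Lemma 5.1(b); Lemma 5.2; Lemma 5.1(a) |

Each sequence takes polynomial time and preserves whether $\mu$ vanishes. Proposition 3.1 completes both reductions.

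Finally, if $L$ has spectrum $\{3,-1,-5\}$, then $2^L$ is a fixed rational quadratic polynomial in $L$. ∎

### Proof of Corollary 5.5

The matrices $H$ and $\log H$ have the same extreme eigenspaces. Thus (A.7), with $H$ in place of $L$, reduces the problem to SDF.

Hardness for the diagonal family follows from Theorem 5.4. For $\mathcal K_{m,n}$, take the matrix $L$ constructed for Theorem 5.3. Its extreme eigenvalues are $\pm1$, so $H=2I+L$ is rational and positive definite, with the same extreme eigenspaces. ∎

### Proof of Theorem 6.1

**Part 1.** Put $\nu=k+1$ and $\delta=2^{-2^\nu}$. In nonnegative variables $h,t_1,\dots,t_\nu$, impose (A.1) and $-t_\nu\ge0$. This system has only the zero solution.

Convert it to an addition system as in the proof of Lemma 4.2. The common multiplier can be taken to be $24$: the matrix entries are half-integers, and the basis expansion introduces only the denominator $12$.

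The assignment $h=1$, $t_j=2^{-2^j}$ violates only the scalar constraint $-t_\nu\ge0$, and it does so by $\delta$. Let $Y$ be the resulting matrix $\sum_jz_jA'_j$ with its one negative diagonal entry replaced by zero. Then $Y\succeq0$. Compute all auxiliary unknowns from $z$ and $Y$. Only the final equation fails, and its residual has trace norm $24\delta$.

Since $\sum_v\operatorname{tr}X_v\ge h=1$, Theorem 4.4 gives $0<\mu(L_0)\le384\delta$. The lifts preserve both inequalities. In both settings $\log\kappa(H)<6$, so Proposition 3.1 yields
$$0<\log\kappa(H)-\log K^\star(H)\le2304\,\delta\le2^{-2^k}\qquad(k\ge4).$$
The bound on $\mu_{\rm marg}$ follows as well.

In setting (II) we have $\kappa(H)=256$. Suppose that a rational $G$ of encoding length $s$ satisfies $\kappa(G^{-1}H)<256$, and put $D=G^{-1}H$. The positive number $256\lambda_{\min}(D)-\lambda_{\max}(D)$ is an eigenvalue of the rational matrix
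$$256\,D\otimes I-I\otimes D,$$
which has encoding length $(s+k)^{O(1)}$. Cauchy's root bound for its characteristic polynomial shows that this eigenvalue is at least $2^{-(s+k)^{O(1)}}$. Also $\lambda_{\min}(D)\le2^{(s+k)^{O(1)}}$. Hence
$$2^{-(s+k)^{O(1)}}\le256-\kappa(G^{-1}H)\le256\cdot2^{-2^k},$$
which forces $s\ge2^{\Omega(k)}$.

**Part 2.** With $x_0=2$, maximize $x_k$ subject to
$$\begin{pmatrix}x_{j-1}&x_j\\x_j&1\end{pmatrix}\succeq0\qquad(1\le j\le k).$$
The optimal value is $2^{1/2^k}$, and the point $x_1=\dots=x_k=1/2$ is strictly feasible. By semidefinite duality [16], the dual optimum is attained and has the same value.

Combine primal feasibility, dual feasibility, and equality of the two objectives. This gives a feasible rational system (3.1) of size $k^{O(1)}$ in which every solution has $x_k=2^{1/2^k}$.

Apply the reduction of Theorem 5.3 or 5.4. The identity is then best. By the lifts, Theorem 4.4(1) and Lemma 4.2, the number $2^{1/2^k}$ is a ratio of rational linear functions of the entries of any balanced pair. Its degree is $2^k$ by Eisenstein's criterion. ∎

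### Proof of Proposition 6.2

Let $G$ be a variable nonnegative diagonal matrix, or let $G=B\otimes A$ with variable $A,B\succeq0$. Consider the system
$$G\preceq H\preceq K'G,\qquad K'\ge1,\qquad(K-K')y=1,\qquad y\ge0.$$
It is solvable because $K^\star(H)<K$. In every solution $G$ is positive definite, so $K^\star(H)\le K'=K-1/y$.

After the semidefinite constraints are factored, the system has degree at most four and size $s^{O(1)}$. The radius bound supplies a solution with $y\le2^{2^{s^{O(1)}}}$, which proves the claim. ∎
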